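# The Exact Limit of Uniform Improvement on the Linear Classifier for Two-level Multivariate Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two normal populations share a block compound symmetric (BCS) covariance matrix, with $m$ features, $u\ge2$ replicates and $n\ge m+2$ training observations in total. We ask how far the plug-in linear classifier can be improved by a rule that is worse at no parameter value. The classifier is inadmissible for all such dimensions and sample sizes. For equal sample sizes, with $m,n$ fixed and $u\to\infty$, we find the exact exponent of the possible improvement. Let the squared Mahalanobis distance between the replicate averages be at least $u^\gamma$. The threshold in $\gamma$ for a vanishing worst-case error is $1/2$ for the linear classifier and $0$ for unrestricted rules. For rules that are never worse than the linear classifier it is
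$$\min\Big\{\frac2k,\ \frac{k-1}{2k}\Big\},\qquad k=n-m .$$
The lower bound covers all measurable rules. We also find the threshold when a loss of $u^{-s}$ is tolerated.

**Keywords** Block compound symmetry; Inadmissibility; Growing number of replicates; Probability of misclassification.

**Mathematics Subject Classification** 62H30; 62C15; 62C20.

## 1 Introduction

The expected probability of misclassification (EPMC) of Fisher's rule has been approximated in large samples by Okamoto (1963), and in growing dimension by Fujikoshi and Seo (1998) and Kubokawa et al. (2013). Decision theory gives good reasons for studying this rule. With an unstructured covariance matrix and equal sample sizes it is the maximum likelihood rule, whose optimality and admissibility were treated by Das Gupta (1965) and by Kiefer and Schwartz (1965).

For multi-level data, Roy and Leiva (2007) and Leiva (2007) developed classifiers that exploit exchangeability of the replicates. Roy and Pavlenko (2016) studied the EPMC of the linear classifier under the BCS structure. They stressed that the sample size restricts only the number of features, so that the number of replicates may be arbitrarily large.

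Their classifier adds two independent scores, one from the replicate average and one from the contrasts between replicates. The first has a heavy-tailed law that does not depend on $u$. The noise in the second grows like $\sqrt u$, and it can drown a clear difference between the averages. Giving more weight to the first score would cure this, but would do harm when the populations differ only in their contrasts. How much can be recovered without harm at any parameter value? To our knowledge this question has not been considered.

We first show that a uniform improvement exists whenever $u\ge2$ and $n\ge m+2$. We then determine its limit for equal sample sizes, fixed $m,n$ and $u\to\infty$. The gain can approach $1/2$: there is a rule, nowhere worse than the linear classifier, whose error tends to zero at parameters where the linear classifier is asymptotically a coin toss. However, every rule that is nowhere worse needs, in the worst case, a separation growing like a power of $u$. We identify that power. Its formula changes at $n-m=5$.

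Section 2 fixes the model. Section 3 describes the score of the average block, and Section 4 proves inadmissibility. Section 5 gives an inequality for the contrast score, which is used in Section 6 to construct the improved rules. Section 7 proves the matching lower bound and states the main theorem. Section 8 concludes.

## 2 Preliminaries

### 2.1 BCS structure and its canonical form

Observations from $\Pi_1$ and $\Pi_2$ are normal with the common covariance matrix
$$\Gamma=I_u\otimes(\Sigma_0-\Sigma_1)+J_u\otimes\Sigma_1,\qquad u\ge2,$$
where $J_u$ is the matrix of ones. A Helmert transformation across the replicates turns an observation into $y=(y_1',y_{-1}')'$. The *average block* $y_1\in\mathbb R^m$ is $\sqrt u$ times the replicate average. The *contrast block* $y_{-1}$ has dimension $M=m(u-1)$. In $\Pi_i$ the blocks are independent, with
$$y_1\sim N(\mu_1^{(i)},\Delta_2),\qquad y_{-1}\sim N(\mu_{-1}^{(i)},I_{u-1}\otimes\Delta_1),$$
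where $\Delta_1=\Sigma_0-\Sigma_1$ and $\Delta_2=\Sigma_0+(u-1)\Sigma_1$. The parameter $\vartheta$ ranges over all means and all positive definite $\Delta_1,\Delta_2$. With $\delta=\mu^{(1)}-\mu^{(2)}$, put
$$\mathcal D_1^2=\delta_1'\Delta_2^{-1}\delta_1,\qquad \mathcal D_{-1}^2=\delta_{-1}'(I_{u-1}\otimes\Delta_1^{-1})\delta_{-1}.$$

The training samples have sizes $n_1,n_2\ge1$. Throughout,
$$n=n_1+n_2,\qquad k=n-m\ge2,\qquad a=\frac{k-1}2,\qquad b=\min\Big\{1,\frac a2\Big\}.$$
The sample means and the pooled unbiased estimators $\widehat\Delta_1,\widehat\Delta_2$ are independent, with
$$(n-2)\widehat\Delta_2\sim W_m(\Delta_2,n-2),\qquad (n-2)(u-1)\widehat\Delta_1\sim W_m\big(\Delta_1,(n-2)(u-1)\big).$$

### 2.2 The linear classifier and its EPMC

The classifier of Roy and Pavlenko (2016) assigns a new observation $y$ to $\Pi_1$ when $\mathcal C=T+S>0$, where
$$T=\Big(y_1-\tfrac12(\hat\mu_1^{(1)}+\hat\mu_1^{(2)})\Big)'\widehat\Delta_2^{-1}(\hat\mu_1^{(1)}-\hat\mu_1^{(2)}),$$
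$$S=\Big(y_{-1}-\tfrac12(\hat\mu_{-1}^{(1)}+\hat\mu_{-1}^{(2)})\Big)'(I_{u-1}\otimes\widehat\Delta_1^{-1})(\hat\mu_{-1}^{(1)}-\hat\mu_{-1}^{(2)}).$$
The scores $T$ and $S$ are independent. Given the training data, $S$ is normal and nondegenerate, so it has an everywhere positive density. By invariance, we may take $\Delta_1=\Delta_2=I$ when computing distributions.

A *rule* $R$ is a measurable function of all the data, giving the probability of assigning $y$ to $\Pi_1$. Its EPMC when $y$ comes from $\Pi_i$ is $\mathcal E_i(R)$, and $\mathcal E=(\mathcal E_1+\mathcal E_2)/2$. We also write $\mathcal C$ for the linear rule. The letters $c,C$ denote positive constants that depend only on $m,n_1,n_2$. The standard normal density and distribution function are $\phi$ and $\Phi$.

## 3 Distribution of the average-block score

Arrange the average blocks of the training data and of $y$ as the columns of an $m\times(n+1)$ matrix. Expressing its centred rows in an orthonormal basis of $\mathbf 1^\perp$ gives an $m\times n$ matrix $Z$.

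Let $e_i\in\mathbb R^n$ be the normalized, centred indicator of the columns that belong to $\Pi_1$ when $y$ comes from $\Pi_i$. Then
$$e_1'e_2=\rho=(\kappa_1\kappa_2)^{-1/2},\qquad \kappa_i=1+1/n_i .$$
When $\Delta_2=I$ and $y\in\Pi_i$, the entries of $Z$ are independent with unit variance, and $\mathrm EZ=\mathbf m e_i'$ for a vector $\mathbf m$ with $|\mathbf m|^2=\lambda_i$, where
$$\lambda_1=\frac{(n_1+1)n_2}{n+1}\mathcal D_1^2,\qquad\lambda_2=\frac{n_1(n_2+1)}{n+1}\mathcal D_1^2 .$$

Choose orthonormal coordinates on the plane spanned by $e_1,e_2$ in which $e_{1},e_2=(\cos\psi,\pm\sin\psi)'$. Here $\cos2\psi=\rho$ and $0<\psi<\pi/4$. Let $Q$ be the $2\times2$ matrix of the quadratic form $Z'(ZZ')^{-1}Z$ on this plane, and set $X_i=e_i'Qe_i$. Write $P_0$ for the distribution when $\delta_1=0$.

The next lemma is essentially classical; compare Sitgreaves (1952) and Das Gupta (1965).

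**Lemma 1** *(a) If $y\in\Pi_i$, the law of $Q$ has density $f_{\lambda_i}(X_i)$ with respect to $P_0$, where*
$$f_\lambda(x)=e^{-\lambda/2}\sum_{j\ge0}\frac{(n/2)_j}{(m/2)_j}\frac{(\lambda x/2)^j}{j!}.$$
*This function is positive and convex on $[0,1]$, with positive derivative if $\lambda>0$.*

*(b) We have $P_0(|T|>t)\le Ct^{-a}$, and*
$$T=\frac{n-2}2\left\{\frac{\kappa_2(1-X_2)-\kappa_1(1-X_1)}{\det(I-Q)}+\kappa_1-\kappa_2\right\}.\tag{3.1}$$

*(c) Write $Q=\tau I+(1-\tau)\ell\,qq'$, where $\tau$ is the smaller eigenvalue, $0<\ell<1$, $q=(\cos\theta,\sin\theta)'$ and $|\theta|\le\pi/2$. Let $P_0^\tau$ be the conditional law given $\tau$. Under $P_0^\tau$, the angle $\theta$ is uniform and independent of $\ell$. On $[1/2,1)$ the density of $\ell$ lies between $c(1-\ell)^{a-1}$ and $C(1-\ell)^{a-1}$, uniformly in $\tau$.*

*Proof:* (a) The likelihood ratio of $Z$ is $\exp(\mathbf m'Ze_i-\lambda_i/2)$. Under $P_0$, write $Z=(ZZ')^{1/2}H$, where $H$ has uniformly distributed orthonormal rows and is independent of $ZZ'$. Given $H'H$, the vector $He_i$ is uniform on the sphere of radius $\sqrt{X_i}$. Also $|(ZZ')^{1/2}\mathbf m|^2\sim\lambda_i\chi_n^2$. Expanding the exponential and taking conditional expectations gives the series.

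(b) Let $Z_*$ be the $m\times2$ restriction of $Z$ to the plane. Then $ZZ'=Z_*Z_*'+(n-2)\widehat\Delta_2$, so
$$Z_*'\{(n-2)\widehat\Delta_2\}^{-1}Z_*=(I-Q)^{-1}-I.\tag{3.2}$$
Moreover, $y_1-\hat\mu_1^{(i)}=\sqrt{\kappa_i}\,Z_*g_i$ for a unit vector $g_i\perp e_i$, and
$$g_i'(I-Q)^{-1}g_i=\frac{1-X_i}{\det(I-Q)}.$$
Since $2T$ is the difference of the squared sample Mahalanobis distances from $y_1$ to the two means, (3.1) follows. Under $P_0$ each squared distance is a multiple of $\chi_m^2/\chi_{k-1}^2$, which gives the tail bound.

(c) Under $P_0$, $Q$ is a corner of a uniformly distributed projection of rank $m$, so its law is rotation invariant. For $m\ge2$ it has the matrix beta density, proportional to $(\det Q)^{(m-3)/2}\det(I-Q)^{a-1}$ (Muirhead, 1982, Section 3.3). For $m=1$ we have $\tau=0$ and $Q=xx'$, where $x$ has density proportional to $(1-|x|^2)^{a-1}$ on the unit disc. In both cases the conditional density of $\ell$ is proportional to
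$$\ell\{\tau+(1-\tau)\ell\}^{(m-3)/2}(1-\ell)^{a-1}.$$
The expression in braces lies in $[\ell,1]$, which gives the uniform bounds. ∎

## 4 Inadmissibility of the BCS classifier

By Lemma 1(a), the information in $Q$ is carried by $(X_1,X_2)$. Formula (3.1) also involves $\det(I-Q)$. This does not affect the sign of $T$ when $n_1=n_2$, but it matters once a second score is added. We remove it by a conditional form of the monotone rearrangement of Karlin and Rubin (1956) and Brown et al. (1976).

Put $U=X_1-X_2$ and $V=X_1+X_2$. Let $G_v$ and $H_v$ be the distribution functions of $T$ and $U$ given $V=v$ under $P_0$. They depend only on $m,n_1,n_2$. Define
$$T^*=G_V^{-1}\big(H_V(U)\big),$$
and let $R^*$ assign $y$ to $\Pi_1$ when $T^*+S>0$.

**Theorem 1** *Let $u\ge2$, $n_1,n_2\ge1$ and $n\ge m+2$. Then $\mathcal E_i(R^*)\le\mathcal E_i(\mathcal C)$ for $i=1,2$ at every parameter value. Both inequalities are strict when $\mathcal D_1>0$.*

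*Proof:* The pair $(X_1,X_2)$ has a density, so $H_v$ is continuous for almost every $v$. Given $V$, the event $\{T^*>t\}$ is therefore of the form $\{U>c_t(V)\}$, and it has the same conditional $P_0$-probability as $\{T>t\}$. For fixed $V$, the function $f_{\lambda_1}(X_1)$ increases in $U$ and $f_{\lambda_2}(X_2)$ decreases. The Neyman–Pearson lemma, applied given $V$, yields
$$\Pr(T^*>t\mid\Pi_1)\ge\Pr(T>t\mid\Pi_1),\qquad \Pr(T^*>t\mid\Pi_2)\le\Pr(T>t\mid\Pi_2).\tag{4.1}$$
If $\mathcal D_1>0$, both inequalities are strict unless the two events agree almost surely. Integrating (4.1) against the law of $-S$ proves the weak inequalities.

The density of $S$ is positive, and both sides of (4.1) are right-continuous in $t$. For strictness it therefore suffices to show that $T$ is not almost surely a function of $(X_1,X_2)$. With $X_{12}=e_1'Qe_2$,
$$(1-\rho^2)\det(I-Q)=(1-X_1)(1-X_2)-(\rho-X_{12})^2 .$$
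If $m\ge2$, then $X_{12}$ has a density given $(X_1,X_2)$. If $m=1$ and $X_1,X_2$ are small, it takes both values $\pm\sqrt{X_1X_2}$ with positive conditional probability, and these give different determinants because $\rho>0$. The numerator in (3.1) is almost surely nonzero, so the claim follows. ∎

## 5 An inequality for the contrast score

From now on $n_1=n_2$, and we write $\lambda=\lambda_1=\lambda_2$ and $f=f_\lambda$. Taking $\Delta_1=I$ and standardizing the two vectors in $S$, we obtain
$$S=z'Ad,\qquad A=c_*\,I_{u-1}\otimes\widehat\Delta_1^{-1},\qquad c_*=2\sqrt{n+1}/n .$$
Here $z,d,A$ are independent, with $z\sim N_M(\pm\alpha\delta_{-1},I)$ and $d\sim N_M(\beta\delta_{-1},I)$. The constants are $\alpha=\frac12(1+1/n)^{-1/2}$ and $\beta=\sqrt n/2$, and the plus sign corresponds to $\Pi_1$. Probabilities in Sections 5 and 6 refer to $y\in\Pi_1$ unless stated otherwise.

With probability tending to one as $u\to\infty$, the eigenvalues of $A$ lie in $[c_*/2,2c_*]$. For such $A$, the conditional mean of $S$ is at least $c\mathcal D_{-1}^2$ and its conditional variance is at most $C(u+\mathcal D_{-1}^2)$. Chebyshev's inequality gives, uniformly in $\vartheta$ and $x>0$,
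$$\Pr(S<-x)\le C(ux^{-2}+x^{-1})+o(1).\tag{5.1}$$

Let $p$ be the density of $S$, and put $\tilde p(t)=p(t)-p(-t)$.

**Lemma 2** *The score $S$ is distributed as $\sigma G+h$, where $G\sim N(0,1)$ is independent of $(\sigma,h)$ and*
$$\sigma=|Ad^*|,\qquad h=\sum_{j=1}^J w_{(j)}Y_j .$$
*Here $d^*\sim N_M((\beta-\alpha)\delta_{-1},I)$, $J$ is Poisson with mean $\alpha\beta\mathcal D_{-1}^2$, and the $Y_j$ are standard exponential. These variables and $A$ are independent, and each $w_{(j)}$ is an eigenvalue of $A$. In particular, $\tilde p(t)\ge0$ for $t>0$, strictly if $\mathcal D_{-1}>0$.*

*Proof:* Condition on $A$ and diagonalize it, with eigenvalues $w_j$. Let $x_j$ be the corresponding coordinates of $\delta_{-1}$. Then $2z_jd_j$ is a difference of independent $\chi_1^2$ variables with noncentralities $(\beta\pm\alpha)^2x_j^2/2$.

The excess noncentrality of the first variable is $2\alpha\beta x_j^2$. It can be split off as an independent $\chi^2_{2J_j}$ variable, with $J_j$ Poisson of mean $\alpha\beta x_j^2$. What remains is distributed as $2z_j^*d_j^*$, where $z^*\sim N_M(0,I)$. Multiply by $w_j/2$ and sum. The law of $J=\sum_j J_j$ does not depend on $A$, and $z^{*\prime}Ad^*$ is conditionally $N(0,\sigma^2)$. ∎

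Set
$$K=\sqrt u\,\log\log u,\qquad\omega=\exp\{(\log u)^{3/4}\}=u^{o(1)}.$$

**Lemma 3** *Fix $m$, $n$ and $t_0>0$. For all sufficiently large $u$, simultaneously for all $\vartheta$,*
$$\int_0^K\tilde p(t)\,dt\le u^b\omega\int_{t_0\log u}^\infty t^{-a}\tilde p(t)\,dt .$$

*Proof:* Put $x=h/\sigma$. Given $(\sigma,h)$, the function $\tilde p(t)$ is replaced by $\sigma^{-1}g_x(t/\sigma)$, where
$$g_x(r)=\phi(r-x)-\phi(r+x)=2\phi(x)e^{-r^2/2}\sinh(rx).$$
Let $I_1$ and $I_2$ be the two integrals with this replacement. We must show that $\mathrm EI_1\le u^b\omega\,\mathrm EI_2$. Let $c_1>0$ be a small constant, chosen in Step 2.

*Step 1: $\sigma\ge c_1\sqrt u$.* Put $L=K/\sigma\le c_1^{-1}\log\log u$.

Suppose first that $Lx\le(\log u)^{2/3}$. We use $v\le\sinh v\le ve^v$ for $v\ge0$. For any $t_*\in[t_0\log u,K]$, restricting $I_2$ to $[t_*,2t_*]$ gives
$$I_1\le x\phi(x)L^2e^{Lx},\qquad I_2\ge3(2t_*)^{-a}x\phi(x)(t_*/\sigma)^2e^{-2L^2}.$$
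Hence $I_1\le CK^2t_*^{a-2}e^{Lx+2L^2}I_2$. Take $t_*=K$ if $a<2$, and $t_*=t_0\log u$ if $a\ge2$. Then $I_1\le\frac12u^b\omega I_2$ for large $u$.

Suppose next that $Lx>(\log u)^{2/3}$. For large $u$ we have $x\ge(\log u)^{3/5}$ and $\sigma\le Kx$, so $t_0\log u\le h\le Kx^2$. Restricting $I_2$ to $[h,2h]$ gives
$$I_1\le\Phi(L-x)\le e^{-x^2/3},\qquad I_2\ge\tfrac14(2Kx^2)^{-a}.$$
Since $x^2\ge(\log u)^{6/5}$, it follows that $I_1\le I_2$ for large $u$.

*Step 2: $\sigma<c_1\sqrt u$.* Put $\Theta=u+\mathcal D_{-1}^2$. Chernoff bounds give
$$\Pr(|d^*|^2<c\Theta)\le e^{-c\Theta},\qquad \Pr(\operatorname{tr}\widehat\Delta_1>r)\le e^{-cur}\quad(r\ge4m).$$
As $\sigma\ge c_*|d^*|/\operatorname{tr}\widehat\Delta_1$, a sufficiently small $c_1$ ensures that $\Pr(\sigma<c_1\sqrt u)\le2e^{-c\sqrt\Theta}$. Now $I_1\le1\{J\ge1\}$, and $J$ is independent of $\sigma$. Therefore
$$\mathrm E[I_1;\sigma<c_1\sqrt u]\le2e^{-c\sqrt\Theta}\Pr(J\ge1).\tag{5.2}$$
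If $\mathcal D_{-1}=0$, there is nothing to prove. Otherwise $\mathrm E(J\mid J\ge1)\le1+\mathrm EJ$. So, given $J\ge1$, with probability at least $1/2$ we have
$$c\le h\le C\Theta,\qquad c_1\sqrt u\le\sigma\le C\sqrt\Theta .$$
On this event, for $x+1\le r\le x+2$,
$$g_x(r)=\phi(r-x)(1-e^{-2rx})\ge c\Theta^{-1/2},\qquad t_0\log u\le\sigma r\le C\Theta .$$
Thus $\mathrm EI_2\ge c\Theta^{-a-1/2}\Pr(J\ge1)$. Because $\Theta\ge u$, this exceeds the bound (5.2) for large $u$.

The two steps give $\mathrm EI_1\le(\frac12u^b\omega+1)\mathrm EI_2$, which proves the lemma. ∎

## 6 Construction of the improved rules

### 6.1 Rules in which the average overrides the contrasts

In the coordinates of Lemma 1(c), we have $X_i=\tau+(1-\tau)\xi_i$, where
$$\xi_1=\ell\cos^2(\theta-\psi),\qquad\xi_2=\ell\cos^2(\theta+\psi).$$
Formula (3.1) becomes
$$T=\frac{c_0\,\ell\sin2\theta}{(1-\tau)(1-\ell)},\qquad c_0=\tfrac12(n-2)\kappa_1\sin2\psi .\tag{6.1}$$
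Let $\bar Q$ be obtained from $Q$ by changing the sign of $\theta$. This reflection preserves $P_0$ and exchanges $X_1$ and $X_2$.

A jointly measurable family of sets $\mathcal A_t\subset\{0<\theta<\pi/2\}$, $t>0$, defines a rule $R$ as follows.

- If $S=-t<0$, choose $\Pi_1$ exactly when $Q\in\mathcal A_t$.
- If $S=t>0$, choose $\Pi_2$ exactly when $\bar Q\in\mathcal A_t$.

The linear classifier corresponds to $\mathcal A_t^0=\{T>t\}$. The law of $(\bar Q,-S)$ under $\Pi_2$ is that of $(Q,S)$ under $\Pi_1$, so $\mathcal E_1(R)=\mathcal E_2(R)$.

By Lemma 1(a), the probability of a correct decision is
$$\Pr(S>0)+\int_0^\infty\Big\{p(-t)\int_{\mathcal A_t}f(X_1)\,dP_0-p(t)\int_{\mathcal A_t}f(X_2)\,dP_0\Big\}dt .$$
With the signed measure $d\nu_t=(1_{\mathcal A_t}-1_{\mathcal A_t^0})\,dP_0$, we obtain
$$\mathcal E(\mathcal C)-\mathcal E(R)=\int_0^\infty\Big\{p(-t)\int[f(X_1)-f(X_2)]\,d\nu_t-\tilde p(t)\int f(X_2)\,d\nu_t\Big\}dt .\tag{6.2}$$

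### 6.2 Choice of the sets

We remove points at which $T$ is large although $X_1$ and $X_2$ are close. In exchange, we add half as much mass at points where $X_1$ clearly exceeds $X_2$. The resulting gain will pay for a further set on which the average block overrides all moderate values of $S$.

Put $x_0=\cos^2\psi$, so that $\rho^2<x_0<1$. The pair $(\xi_1,\xi_2)$ equals $(x_0,x_0)$ at $(\ell,\theta)=(1,0)$, and it equals $(1,\rho^2)$ at $(1,\psi)$. Fix $\zeta>0$ with $\rho^2<x_0-\zeta$ and $x_0+7\zeta<1$. By continuity, there is $\epsilon\in(0,\psi/4)$ such that
$$|\xi_1-x_0|\le\zeta,\quad|\xi_2-x_0|\le\zeta\quad\text{on }N_0=\{1-\ell\le\epsilon,\ \epsilon\le\theta\le2\epsilon\},$$
$$\xi_1\ge x_0+7\zeta,\quad\xi_2\le x_0-\zeta\quad\text{on }N_1=\{1-\ell\le2\epsilon,\ |\theta-\psi|\le\epsilon\}.$$
These two sets are disjoint.

Let $t_0$ be a large constant. For those $\tau$ with $(1-\tau)t\ge t_0$, define
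$$F_t=N_0\cap\Big\{1-\ell\le\frac{c_0\sin2\epsilon}{4(1-\tau)t}\Big\},\qquad B_t=\{\epsilon\le1-\ell\le2\epsilon,\ |\theta-\psi|\le\epsilon_\tau(t)\},$$
where $\epsilon_\tau(t)$ is determined by
$$P_0^\tau(B_t)=\tfrac12P_0^\tau(F_t)=:v_\tau(t).$$
For all other $\tau$, both sets are empty and $v_\tau(t)=0$.

By Lemma 1(c), $v_\tau(t)$ is of exact order $\{(1-\tau)t\}^{-a}$ when $(1-\tau)t\ge t_0$. We can therefore choose $t_0\ge c_0/\epsilon$, depending only on $m,n$, so that $B_t\subset N_1$ and
$$v_\tau(t)\ge ct^{-a}\quad\text{whenever }(1-\tau)t\ge t_0 .\tag{6.3}$$
By (6.1), $T\ge2t$ on $F_t$ and $T\le t$ on $B_t$. Thus $F_t\subset\mathcal A_t^0$, while $B_t$ is disjoint from $\mathcal A_t^0$.

Finally, for small $\eta>0$ let
$$\Omega=\{\xi_1\ge1-\eta,\ 1-\tau\ge1/\log u\},$$
and let $\Omega$ be empty for $\eta=0$. On $\Omega$ we have $1-\ell\le\eta$ and $|\theta-\psi|\le2\sqrt\eta$. Hence $\Omega\subset N_1$, it is disjoint from every $B_t$, and
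$$P_0^\tau(\Omega)\le C\eta^{a+1/2}=C\eta^{k/2}.\tag{6.4}$$
Put $\Omega_t=\Omega$ for $t\le K$ and $\Omega_t=\emptyset$ otherwise. Let $R_\eta$ be the rule defined by
$$\mathcal A_t=(\mathcal A_t^0\setminus F_t)\cup B_t\cup\Omega_t .$$

### 6.3 Evaluation of the EPMC

Condition on $\tau$, and put $f_\tau(\xi)=f(\tau+(1-\tau)\xi)$. By convexity, $f(X_1)-f(X_2)$ is at most $2\zeta f_\tau'(x_0+\zeta)$ on $N_0$ and at least $6\zeta f_\tau'(x_0+\zeta)$ on $N_1$. By monotonicity, $f(X_2)$ is at least $f_\tau(x_0-\zeta)$ on $N_0$ and at most that value on $N_1$. The conditional version $\nu_t^\tau$ of $\nu_t$ therefore satisfies
$$\int[f(X_1)-f(X_2)]\,d\nu_t^\tau\ge2\zeta f_\tau'(x_0+\zeta)\,v_\tau(t),$$
$$\int f(X_2)\,d\nu_t^\tau\le f_\tau(x_0-\zeta)\{P_0^\tau(\Omega_t)-v_\tau(t)\}.$$
Let $\mathrm E_0$ denote expectation under $P_0$. Substituting into (6.2) and using $\tilde p\ge0$, we get
$$\begin{aligned}\mathcal E(\mathcal C)-\mathcal E(R_\eta)\ge{}&\mathrm E_0\Big[2\zeta f_\tau'(x_0+\zeta)\int_0^\infty p(-t)v_\tau(t)\,dt\Big]\\&+\mathrm E_0\Big[f_\tau(x_0-\zeta)\Big\{\int_0^\infty\tilde p(t)v_\tau(t)\,dt-P_0^\tau(\Omega)\int_0^K\tilde p(t)\,dt\Big\}\Big].\end{aligned}\tag{6.5}$$
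For $\eta=0$ both terms are nonnegative. The first is positive if $\mathcal D_1>0$, and the second is positive if $\mathcal D_{-1}>0$. We have proved the following strengthening of Theorem 1 for equal samples.

**Theorem 2** *Let $u\ge2$, $n_1=n_2$ and $n\ge m+2$. The rule $R_\eta$ with $\eta=0$ satisfies $\mathcal E_i(R_\eta)<\mathcal E_i(\mathcal C)$ for $i=1,2$ whenever the two population means differ.*

Now fix $m,n$ and $0<s\le\infty$. Call a sequence of rules $R^{(u)}$ *$s$-safe* if, for all large $u$,
$$\mathcal E(R^{(u)};\vartheta)\le\mathcal E(\mathcal C;\vartheta)+u^{-s}\quad\text{for every }\vartheta,$$
with the convention $u^{-\infty}=0$. Put
$$\gamma_s=\frac2k\min\{s,b\}=\frac2k\min\Big\{s,\ 1,\ \frac{k-1}4\Big\}.$$

**Lemma 4** *Let $\eta^{k/2}=u^{-\min\{s,b\}}\omega^{-2}$. Then $R_\eta$ is $s$-safe. If $s\ge b$ and $u$ is large, it is strictly better than $\mathcal C$ whenever the means differ. For every $\gamma>\gamma_s$,*
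$$\sup_{\mathcal D_1^2\ge u^\gamma}\mathcal E(R_\eta)\to0 .$$

*Proof:* Let $s\ge b$. If $1-\tau<1/\log u$, then $P_0^\tau(\Omega)=0$. Otherwise (6.3) holds for all $t\ge t_0\log u$, so Lemma 3 and (6.4) give
$$P_0^\tau(\Omega)\int_0^K\tilde p(t)\,dt\le\frac C\omega\int_0^\infty\tilde p(t)v_\tau(t)\,dt .$$
For large $u$, the expression in braces in (6.5) is thus at least half of its first term. Domination and strictness follow as in Theorem 2.

Let $s<b$. Since $P_0^\tau(N_1)\ge c$, we have $1=\mathrm E_0f(X_1)\ge c\,\mathrm E_0f_\tau(x_0-\zeta)$. The right side of (6.5) is therefore at least $-C\eta^{k/2}$, which exceeds $-u^{-s}$ for large $u$.

It remains to bound the error. The rule chooses $\Pi_1$ whenever $Q\in\Omega$ and $S\ge-K$, apart from the null event $S=0$. Hence
$$\mathcal E(R_\eta)\le\Pr(S<-K)+\Pr(Q\notin\Omega).$$
The first term tends to zero uniformly by (5.1).

For the second, $X_1/(1-X_1)$ is a Hotelling ratio with law $\chi_m^2(\lambda)/\chi_k^2$, so $1-X_1=O_P(1/\lambda)$. By (3.2),
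$$\frac1{1-\tau}\le g_1'(I-Q)^{-1}g_1\sim1+\frac{\chi_m^2}{\chi_{k-1}^2},$$
and this law does not depend on $\lambda$, because $Z_*g_1$ has mean zero under $\Pi_1$. Consequently, uniformly in the parameter, $(1-\tau)^{-1}=O_P(1)$ and
$$1-\xi_1=\frac{1-X_1}{1-\tau}=O_P(1/\lambda).$$
If $\mathcal D_1^2\ge u^\gamma$ with $\gamma>\gamma_s$, then $\lambda\eta\to\infty$. Hence $\Pr(Q\notin\Omega)\to0$ uniformly. ∎

## 7 The limit of uniform improvement

The linear classifier is nearly Bayes for diffuse differences in the contrasts. A safe rule must therefore follow the contrasts outside a very small event. The next lemma shows that a separation with exponent below $\gamma_s$ cannot make that event likely.

**Lemma 5** *If $0<\gamma<\gamma_s$, every $s$-safe sequence satisfies*
$$\liminf_{u\to\infty}\ \sup_{\mathcal D_1^2=u^\gamma,\ \mathcal D_{-1}=0}\mathcal E(R^{(u)})\ge\frac12 .$$

*Proof:* *Step 1: reduction by invariance.* Consider the group generated by common translations of all observations and by the maps that replace the last coordinate of the average block by $\sum_{j\le m}r_jy_{1j}$, with $r_m>0$. This is a solvable Lie group, hence amenable. It preserves the model, $\mathcal D_1$, $\mathcal D_{-1}$ and $\mathcal C$.

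We use the Hunt–Stein theorem (Kiefer, 1957; Bondar and Milnes, 1981) in the following form. In a dominated two-decision problem invariant under such a group, for each rule $R$ there is an invariant rule whose risk at every $\vartheta$ is at most $\sup_g\mathcal E(R;g\vartheta)$. We may therefore assume that $R=R^{(u)}$ is invariant.

Let $Z_0$ consist of the first $m-1$ rows of $Z$. Project the last row onto the orthogonal complement of the rows of $Z_0$, which has dimension $k+1$, and let $w$ be the direction of the result. An invariant rule is a function of $Z_0$, $w$, $z$, $d$ and the within-sample residuals of the contrast block. Let $P_*$ be the law of these statistics when $\delta=0$ and $\Delta_1=\Delta_2=I$.

*Step 2: a Bayes problem.* Keep $\Delta_1=\Delta_2=I$ and $\delta_1=0$, and give $\delta_{-1}$ the prior $N_M(0,M^{-1/2}I)$. Let $L_i$ be the density of the resulting mixture with respect to $P_*$ when $y\in\Pi_i$. With $\varepsilon_M=(\alpha^2+\beta^2)M^{-1/2}$ and $W=z'd/\sqrt M$,
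$$\log L_{1,2}=\frac{|\beta d\pm\alpha z|^2}{2\sqrt M(1+\varepsilon_M)}-\frac M2\log(1+\varepsilon_M),\qquad\log\frac{L_1}{L_2}=\frac{2\alpha\beta}{1+\varepsilon_M}W .$$
Under $P_*$, $\log L_i$ has bounded mean and variance. Under $P_*$ and under both mixtures, $W$ is normal given $d$, with variance at least $|d|^2/M$. Its density is therefore bounded uniformly for large $u$.

The Bayes rule among invariant rules is $R_B=1\{W>0\}$. The Bayes risk of an invariant rule $R$ exceeds that of $R_B$ by
$$\mathcal L(R)=\tfrac12\mathrm E_*\big[\,|R-R_B|\,|L_1-L_2|\,\big].$$

We now bound $\mathcal L(\mathcal C)$. Splitting $z$ and $d$ into their $u-1$ subvectors of length $m$,
$$S/c_*=\sqrt M\,W+\operatorname{tr}\Big[(\widehat\Delta_1^{-1}-I)\sum_jd_jz_j'\Big].$$
Under either mixture, Bernstein's inequality shows that, outside an event of probability $O(u^{-2})$,
$$\|\widehat\Delta_1^{-1}-I\|\le C\sqrt{(\log u)/u},\qquad\Big\|\sum_jd_jz_j'\Big\|\le C\sqrt{u\log u}.$$
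Outside this event, $\mathcal C$ and $R_B$ can disagree only if $|W|\le C(\log u+|T|)/\sqrt u$.

We also have $|L_1-L_2|\le(L_1+L_2)\min\{1,C|W|\}$. The score $T$ is independent of $W$ and has its $P_0$ law. The bounded density of $W$ and the tail bound in Lemma 1(b) now give
$$\mathcal L(\mathcal C)\le C\,\mathrm E_0\min\Big\{1,\frac{(\log u+|T|)^2}u\Big\}+O(u^{-2})\le Cu^{-b}\log^2u .$$
Since $R$ is $s$-safe,
$$\mathcal L(R)\le Cu^{-b}\log^2u+u^{-s}.\tag{7.1}$$

*Step 3: change of measure.* Take $\Delta_1=\Delta_2=I$, $\delta_{-1}=0$ and $\delta_1=u^{\gamma/2}(0,\dots,0,1)'$. Under either population, only the conditional law of $w$ differs from that under $P_*$. Given $Z_0$, the projected last row is $N_{k+1}(\mathbf r,I)$ for some $\mathbf r$ with $|\mathbf r|^2\le\lambda$. The density of its direction with respect to the uniform law is
$$c\int_0^\infty x^ke^{-|xw-\mathbf r|^2/2}\,dx\le c\int_0^\infty x^ke^{-(x-|\mathbf r|)^2/2}\,dx\le Cu^{\gamma k/2}.$$

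For $\varepsilon>0$, let $\mathcal H=\{|L_1-L_2|\ge\varepsilon\}$. This event depends only on $(z,d)$, so its probability at the present parameter is $P_*(\mathcal H)$. By (7.1), under either population,
$$\mathrm E|R-R_B|\le P_*(\mathcal H^c)+\frac C\varepsilon u^{\gamma k/2}\big(u^{-b}\log^2u+u^{-s}\big).$$
The last term tends to zero because $\gamma<\gamma_s$. Also $\limsup_uP_*(\mathcal H^c)\to0$ as $\varepsilon\to0$, because $\log L_2$ is tight and $W$ has a bounded density. Thus $\mathrm E|R-R_B|\to0$. At this parameter $R_B$ has error exactly $1/2$, and the lemma follows. ∎

We can now state the main result.

**Theorem 3** *Let $n_1=n_2$, let $m$ and $n$ be fixed with $k=n-m\ge2$, and let $u\to\infty$. For $0<s\le\infty$ put*
$$\gamma_s=\frac2k\min\Big\{s,\ 1,\ \frac{k-1}4\Big\}.$$

*(i) There is an $s$-safe sequence of rules whose EPMC tends to zero uniformly over $\mathcal D_1^2\ge u^\gamma$, for every $\gamma>\gamma_s$. For $s=\infty$ and large $u$, these rules can be chosen so that both error probabilities are strictly smaller than those of $\mathcal C$ whenever the means differ.*

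*(ii) If $0<\gamma<\gamma_s$, the worst-case EPMC of every $s$-safe sequence over $\{\mathcal D_1^2=u^\gamma,\ \mathcal D_{-1}=0\}$ has lower limit at least $1/2$.*

*(iii) The EPMC of $\mathcal C$ tends to zero uniformly over $\mathcal D_1^2\ge u^\gamma$ if $\gamma>1/2$. It tends to $1/2$ on $\{\mathcal D_1^2=u^\gamma,\ \mathcal D_{-1}=0\}$ if $0<\gamma<1/2$. The rule $1\{T>0\}$ has EPMC tending to zero uniformly over $\mathcal D_1^2\ge u^\gamma$ for every $\gamma>0$.*

*Proof:* Parts (i) and (ii) are Lemmas 4 and 5.

For (iii), as $\mathcal D_1\to\infty$ under $\Pi_1$, the ratio $T/\mathcal D_1^2$ converges in distribution to the positive variable $(n-2)/(2\chi_{k-1}^2)$. This proves the last assertion.

If $\gamma>1/2$, take $x=u^{\gamma'}$ with $1/2<\gamma'<\gamma$. Then $\mathcal E(\mathcal C)\le\Pr(T\le x)+\Pr(S<-x)$, which tends to zero by (5.1).

If $\gamma<1/2$ and $\mathcal D_{-1}=0$, Lemma 2 represents $S$ as $\sigma G$, with $\sigma\ge c_1\sqrt u$ with probability tending to one. Hence $T/\sigma\to0$ in probability, and the error tends to $1/2$. ∎

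**Remark 1** For exact domination, the threshold is
$$\gamma_\infty=\begin{cases}(k-1)/(2k),&2\le k\le5,\\ 2/k,&k\ge5,\end{cases}$$
which never exceeds $2/5$. For $\gamma_\infty<\gamma<1/2$ and $\mathcal D_{-1}=0$, the dominating rule thus gains $1/2-o(1)$. The formula changes at $k=5$ because $T$ has finite variance under $P_0$ exactly when $k>5$.

**Remark 2** The threshold $\gamma_s$ is constant for $s\ge b$. On the polynomial scale, tolerating a loss of $u^{-b}$ gives no advantage over tolerating none.

### 7.1 Relation to earlier work

Roy and Pavlenko (2016) approximate the EPMC of $\mathcal C$ itself, and none of their expansions is used here. The case $\mathcal D_{-1}=0$ in Theorem 3 means that the mean difference is the same at every replicate, as in their simulation design. For $m=10$ and $n_1=n_2=20$, one of their configurations, the threshold exponent falls from $1/2$ to $1/15$, and no dominating rule can lower it further.

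Marden (1982) studied the admissibility of combinations of independent $F$ tests, which is the closest testing analogue known to us. Lemma 2 is related to the monotonicity results of Das Gupta (1974). Optimizing under a bound on the risk elsewhere goes back to Hodges and Lehmann (1952), and the change of measure in Lemma 5 is in the spirit of the constrained risk inequality of Brown and Low (1996). The new ingredients are the exchange of sets in Section 6 and the uniform inequality of Lemma 3. Together they attain the lower bound with no loss at any parameter value.

## 8 Conclusions and open questions

Our findings for two normal populations with BCS covariance and $n\ge m+2$ are these.

- The linear classifier is inadmissible for every $u\ge2$, with equal or unequal sample sizes.
- For equal sample sizes, fixed $m,n$ and $u\to\infty$, a dominating rule can lower the threshold exponent for $\mathcal D_1^2$ from $1/2$ to $\min\{2/k,(k-1)/(2k)\}$, and no further.
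- In the same setting, tolerating a loss of $u^{-s}$ changes the threshold to $\gamma_s$.

Theorem 3 determines exponents only, and it leaves the boundary case $\gamma=\gamma_s$ open. The constants in Section 6 were chosen for the proof, and we do not claim that the improved rules are themselves admissible. Theorems 1 and 2 apply for every finite $m,n,u$ satisfying their conditions, but the size of the possible gain when all three grow together remains to be found.

## References

[1] Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. Z. Wahrsch. Verw. Gebiete 57, 103–128.

[2] Brown, L. D., Cohen, A. and Strawderman, W. E. (1976). A complete class theorem for strict monotone likelihood ratio with applications. Ann. Statist. 4, 712–722.

[3] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist. 24, 2524–2535.

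[4] Das Gupta, S. (1965). Optimum classification rules for classification into two multivariate normal populations. Ann. Math. Statist. 36, 1174–1184.

[5] Das Gupta, S. (1974). Probability inequalities and errors in classification. Ann. Statist. 2, 751–762.

[6] Fujikoshi, Y. and Seo, T. (1998). Asymptotic approximations for EPMC's of the linear and the quadratic discriminant functions when the sample sizes and the dimensions are large. Random Oper. Stochastic Equations 6, 269–280.

[7] Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. Ann. Math. Statist. 23, 396–407.

[8] Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. Ann. Math. Statist. 27, 272–299.

[9] Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. Ann. Math. Statist. 28, 573–601.

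[10] Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. Ann. Math. Statist. 36, 747–770.

[11] Kubokawa, T., Hyodo, M. and Srivastava, M. S. (2013). Asymptotic expansion and estimation of EPMC for linear classification rules in high dimension. J. Multivariate Anal. 115, 496–515.

[12] Leiva, R. (2007). Linear discrimination with equicorrelated training vectors. J. Multivariate Anal. 98, 384–409.

[13] Marden, J. I. (1982). Combining independent noncentral chi squared or $F$ tests. Ann. Statist. 10, 266–277.

[14] Muirhead, R. J. (1982). Aspects of Multivariate Statistical Theory. Wiley, New York.

[15] Okamoto, M. (1963). An asymptotic expansion for the distribution of the linear discriminant function. Ann. Math. Statist. 34, 1286–1301.

[16] Roy, A. and Leiva, R. (2007). Discrimination with jointly equicorrelated multi-level multivariate data. Adv. Data Anal. Classif. 1, 175–199.

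[17] Roy, A. and Pavlenko, T. (2016). Performance accuracy of linear classifiers for two-level multivariate observations in high-dimensional framework. University of Texas at San Antonio, College of Business Working Paper 0001MGST-253-2016.

[18] Sitgreaves, R. (1952). On the distribution of two random matrices used in classification procedures. Ann. Math. Statist. 23, 263–270.
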